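# Fibonacci Rates for Comparator-Adaptive Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparator-adaptive convex bandit algorithms of Van der Hoeven, Cutkosky and Luo rely on knowing the loss at one point, the origin. We determine what such knowledge is worth for smooth and strongly convex losses, a case they left open. With the origin alone, the optimal regret on the unit ball is $\widetilde\Theta(\|u\|d\sqrt T)$ for $\|u\|\ge d/\sqrt T$. We then let the learner choose, during the game, $k-1$ further points whose losses it sees from then on. Up to factors polynomial in $d$, $k$ and $\log T$, the optimal regret becomes $(\|u\|^{2N_{k-d}}T)^{1/N_k}$, where $N_j=1$ for $j\le0$ and $N_{j+1}=N_j+N_{j-d}$. In one dimension the rates are $T^{1/2},T^{1/3},T^{1/5},T^{1/8},\dots$. The lower bounds hold for i.i.d. losses and a known comparator norm. The upper bounds hold against adaptive adversaries and for all comparators at once.

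## 1 Introduction

A farmer who tries a new fertiliser cannot tell from one harvest whether the fertiliser or the weather deserves the credit. An untreated control plot helps, and it helps most when the treatment is mild, because the weather then affects both plots alike. If the best treatment turns out to be strong, she may want a second control plot with a similar treatment, and later a third. Permanent plots are expensive, so she would like to know what each one buys.

Bandit convex optimization has the same difficulty. In round $t=1,\dots,T$ a learner plays $w_t\in\mathcal W\subseteq\mathbb R^d$ and sees only the value $\ell_t(w_t)$ of a convex loss. Its regret against a comparator $u$ is
$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$

Van der Hoeven, Cutkosky and Luo [1] assume that $\ell_t(0)$ is known, which is the analogue of one control plot. They obtain expected regret that shrinks with $\|u\|$. The rate is $T^{3/4}$ for Lipschitz losses, and $T^{2/3}$ for smooth losses without constraints. They leave open the case of smooth and strongly convex losses.

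In this case a known loss could conceivably help a great deal. One evaluation per round gives regret of order $\sqrt T$ [2, 3], whereas two freely chosen evaluations give $\log T$ [4]. The learner of [1] also has two evaluations, but one of them never moves.

We call a point whose loss is revealed in every round an *anchor*. We allow $k$ anchors: the origin, and $k-1$ more that the learner places when and where it likes but cannot move. The case $k=1$ is the setting of [1], and the extension is introduced here. Define
$$N_j=1\ \ (j\le0),\qquad N_{j+1}=N_j+N_{j-d}\ \ (j\ge0),\qquad \Psi_k(r)=\big(r^{2N_{k-d}}\,T\big)^{1/N_k}.\tag{1}$$
Our main result is a lower bound of order $\Psi_k(\|u\|)$, together with an algorithm that attains it.

**Table 1.** Optimal expected regret for smooth and strongly convex losses on the unit ball. The first row is tight up to logarithms for $\|u\|\ge d/\sqrt T$. The others are tight up to factors and additive terms polynomial in $d$, $k$ and $\log T$.

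| Anchors | Regret | Lower bound | Upper bound |
|---|---|---|---|
| Origin only | $\lVert u\rVert d\sqrt T$ | Theorem 1 | Theorem 3 |
| $k\le d$ | $(\lVert u\rVert^2T)^{1/(k+1)}$ | Theorem 2 | Theorem 4 |
| Any $k$ | $(\lVert u\rVert^{2N_{k-d}}T)^{1/N_k}$ | Theorem 2 | Theorem 4 |

The exponent of $T$ depends on the dimension. For $k=1,\dots,6$, the values of $N_k$ are

- $2,3,5,8,13,21$ when $d=1$;
- $2,3,4,6,9,13$ when $d=2$;
- $2,3,4,5,6,7$ when $d\ge5$.

No fixed number of anchors therefore matches two-point feedback. In fixed dimension, $\Theta(\log\log T)$ anchors are necessary and sufficient for polylogarithmic regret, and Corollary 1 gives the leading constant. The anchors must be chosen during the game: any fixed number chosen in advance leaves the rate at $\sqrt T$.

**Techniques.** The lower bound hides the minimizer in a nested sequence of balls, each with its own noise. The newest $d$ anchors lie on a hyperplane, and the older ones miss a small ball around the minimizer. Some noise in that ball vanishes on the hyperplane, so no anchor sees it. This produces the recurrence (1).

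The algorithm predicts the loss at its average iterate by fitting secants through the anchors. An adversary can push the anchors into a degenerate position. A determinant argument shows that this never makes the algorithm run out of anchors early.

**Related work.** Recent work on comparator-adaptive bandits treats linear losses [5, 6]. For general convex losses without anchors, there is an upper bound of $\widetilde O(d^{3/2}\sqrt T)$ [7] and a lower bound of $\Omega(d^{4/3}\sqrt T)$ [8]. For our loss class, Shamir [2] proved $\Omega(d\sqrt T)$ using additive noise, which a known $\ell_t(0)$ would cancel. Theorem 1 adapts his approach to noise that vanishes at the anchors. We know of no earlier counterpart to Theorems 2 and 4.

Our base learner is that of Hazan and Levy [3], with a data-dependent barrier weight and with a loss prediction subtracted as in [9]. Cutkosky and Orabona [10] exploit strong convexity by centring a comparator-adaptive learner at a running average, and we borrow this idea.

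The characteristic equation of (1) is $\lambda^{d+1}=\lambda^d+1$. Its positive root is the classical convergence order of the multivariate secant method for points in general position [11, 12]. Perturbations that vanish at earlier evaluation points are a classical way to limit the order of an iteration [13]. Those results concern exact evaluations of one function, whereas here the function changes every round and is queried $T$ times away from the anchors. Our deadlines follow lower bounds for batched bandits [14], and determinant potentials are familiar from linear bandits [15].

## 2 Preliminaries

**Notation and definitions.** Norms are Euclidean, or operator norms for matrices, and $\|x\|_M^2=x^\top Mx$. The closed unit ball is $\mathbb B$ and the unit sphere is $\mathbb S$. For an open ball $D=B(c,\rho)$ we write $\frac12D=B(c,\rho/2)$. The domain $\mathcal W\subseteq\mathbb B$ is compact and convex, has nonempty interior, and contains $0$.

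For $\beta,L\ge1$, let $\mathcal F(\beta,L)$ be the class of differentiable functions on $\mathcal W$ that are $1$-strongly convex and $L$-Lipschitz, have a $\beta$-Lipschitz gradient, and vanish at $0$. Other strong convexity parameters follow by rescaling the losses.

### 2.1 Convex Bandits with Anchors

The game starts with the single anchor $a_0=0$. Round $t$ has three steps.

1. The learner may declare new anchors in $\mathcal W$. They are numbered in order of declaration, and at most $a_0,\dots,a_{k-1}$ may ever exist.
2. The environment, knowing the past and the anchors, picks $\ell_t\in\mathcal F(\beta,L)$. At the same time the learner picks $w_t\in\mathcal W$.
3. The learner observes $\ell_t(w_t)$, and $\ell_t(a_i)$ for every existing anchor.

Losses at anchors are not charged. As in [1], we study $\mathbb E[\mathcal R_T(u)]$ for fixed $u$.

### 2.2 The Recurrence

Both bounds use (1) in the following multiplicative form.

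**Lemma 1.** *Let $X>0$ and $r\in(0,1]$. Set $\sigma_j=X$ for $j<0$, $\sigma_0=X/r^2$, and $\sigma_{j+1}=\sigma_j\sigma_{j-d}$ for $j\ge0$. Then*
$$\sigma_{j+1}=\sigma_0\prod_{i=-d}^{j-d}\sigma_i\quad(j\ge0),\qquad \sigma_k=T\big(X/\Psi_k(r)\big)^{N_k}.$$

## 3 Lower Bounds

In this section $\mathcal W=\mathbb B$. The hard losses are a quadratic plus localized affine functions.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $D=B(c,\rho)$ and $\zeta=(\zeta^0,\zeta')\in\mathbb R\times\mathbb R^d$, define the *bump*
$$\varphi_D[\zeta](w)=\rho^2\chi(\|v\|)\big(\zeta^0+\langle\zeta',v\rangle\big),\qquad v=\frac{w-c}{\rho}.$$
It is linear in $\zeta$, zero outside $D$, and affine on $\frac12D$. Its Hessian vanishes outside the shell $D\setminus\frac12D$ and has norm at most $C_0\|\zeta\|$, for an absolute constant $C_0\ge4$. Put
$$\delta=\frac1{2C_0\sqrt d}.$$
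To keep the losses bounded, we draw noise from the densities $p_s(x)=s^{-1}\cos^2(\pi x/(2s))$ on $[-s,s]$.

### 3.1 Anchors Fixed in Advance

At distance $r$ from the origin, linear noise of size $r$ survives the knowledge of $\ell_t(0)$. This limits any improvement of the constrained convex bounds of [1], even when smoothness and strong convexity are added. Proofs for this section are in Appendix B.

**Theorem 1.** *In each case below, for every learner there are i.i.d. losses in $\mathcal F(3,5)$ and a comparator $u\in\mathbb B$ with the stated properties. The implied constants are absolute.*

*(a) If $k=1$ and $d/\sqrt T\le r\le1$, then $\|u\|\le r$ and $\mathbb E[\mathcal R_T(u)]=\Omega(rd\sqrt T)$.*

*(b) If the $k$ anchors are fixed points given in advance and $T\ge d^2$, then $\mathbb E[\mathcal R_T(u)]=\Omega(d\sqrt T/k^2)$.*

### 3.2 Anchors Chosen by the Learner

**Theorem 2.** *There is $C=O(d^7k^8)$ such that the following holds for all $d,k,T$ and $r\in(0,1]$ with $\Psi_k(r)\ge C$. For every learner with $k$ anchors, even one that knows $r$, there are i.i.d. losses in $\mathcal F(3,5)$ and a comparator with $\|u\|\le r$ such that*
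$$\mathbb E[\mathcal R_T(u)]\ge\Psi_k(r)/C.$$

We describe the construction here. Set
$$\gamma=\frac{\delta}{16k\sqrt d},\qquad \varepsilon=\Big(\frac{\delta\gamma^2}{48k}\Big)^2,\qquad C=\frac8{\varepsilon\gamma^2},\qquad R=\Psi_k(r).$$
Take $\sigma_j$ from Lemma 1 with $X=R$, so that $\sigma_k=T$. Define radii $r_j=\sqrt{R/\sigma_j}$. Then $r_j=1$ for $j<0$, $r_0=r$, and
$$r_{j+1}=\frac{r_jr_{j-d}}{\sqrt R}\le\frac{\gamma r_j}2\qquad(j\ge0).\tag{2}$$

Before the game, draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[-\delta,\delta]^d$. Define
$$c_0=\tfrac r2e_1,\qquad c_{j+1}=c_j+r_{j+1}\theta_{j+1},\qquad D_j=B(c_j,\gamma r_j),\qquad D_j'=B(c_j,r_{j+1}).$$
By (2) and $\|\theta_j\|\le\frac18$, every ball in the chain
$$D_0\supset D_0'\supset D_1\supset D_1'\supset\dots\supset D_k$$
lies in the inner half of its predecessor. The comparator is $u=c_k$, and the losses are
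$$\ell_t(w)=\|w\|^2-2\langle c_0,w\rangle+\langle\xi_{t,-1},w\rangle+\sum_{j=0}^{k-1}\Big(\varphi_{D_j}[\xi_{t,j}](w)+\varphi_{D_j'}[(0,-2\theta_{j+1})](w)\Big).\tag{3}$$
All coordinates of the noise vectors $\xi_{t,-1}\in\mathbb R^d$ and $\xi_{t,j}\in\mathbb R^{d+1}$ are independent with density $p_\delta$. The bump on $D_j$ supplies noise. The bump on $D_j'$ moves the minimizer of the mean loss from $c_j$ to $c_{j+1}$.

Let $\mathcal H_0=e_1^\perp$. For $i\ge1$, let $\mathcal H_i$ be an affine hyperplane through the anchors $a_l$ with $\max\{0,i-d+1\}\le l\le i$, chosen by a fixed measurable rule. It exists because there are at most $d$ such anchors.

Call $a_i$ *blind* if $\operatorname{dist}(c_i,\mathcal H_i)\ge2\gamma r_i$. The origin $a_0$ is blind, and a blind $a_i$ lies outside $D_i$. The next lemma says that blind anchors leave noise of order $r_jr_{j-d}$ in $D_j'$.

**Lemma 2.** *Let $0\le i\le j<k$, and suppose $a_0,\dots,a_i$ are blind. Let $w\in D_j'$ and $\Delta\in\mathbb R$. One of $\xi_{t,-1},\dots,\xi_{t,j}$ can be shifted by a vector $\zeta$ so that $\ell_t(w)$ changes by $\Delta$ while $\ell_t(a_0),\dots,\ell_t(a_i)$ are unchanged. The shift does not depend on the noise, and*
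$$\|\zeta\|\le\frac{3|\Delta|}{\gamma^2r_jr_{j-d}}.$$

Informally, $\theta_{j+1}$ affects the loss by about $r_{j+1}^2$. Learning it therefore takes about $(r_jr_{j-d}/r_{j+1}^2)^2=R/r_{j+1}^2$ rounds. A learner that waits this long for its next anchor pays about $R$. A learner that does not wait probably places another blind anchor, and then faces the same choice with one anchor fewer.

## 4 Matching Algorithms

We return to a general domain $\mathcal W$. Let $\psi$ be a $\vartheta$-self-concordant barrier for it, with $\min\psi=0$. One can always take $\vartheta=O(d)$, and $\vartheta=1$ for the ball [16]. Write
$$\kappa=\vartheta+\beta,\qquad \Lambda=1+\log T,\qquad \Gamma=10d\sqrt\kappa\,\Lambda.$$

The learner has two parts. A base learner produces iterates $x_1,x_2,\dots$. A predictor manages the anchors and estimates the loss at the running average. With $x_0=0$, define
$$y_t=\frac1t\sum_{\tau=0}^{t-1}x_\tau,\qquad V_t=\sum_{\tau=0}^{t-1}\|x_\tau-y_t\|^2,\qquad U(u)=\sum_{\tau=0}^T\|x_\tau-u\|^2.$$

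> **Interface 1: Loss predictor.** In round $t$:
>
> 1. Given $x_0,\dots,x_{t-1}$, possibly declare an anchor, and announce $\nu_t\ge0$.
> 2. From the losses at the anchors, compute $b_t$ and clip it to $[-L,L]$.
>
> **Ensure:** $|b_t-\ell_t(y_t)|\le\nu_t$.

Clipping cannot increase the error, because $|\ell_t|\le L$.

> **Algorithm 1: Base learner.** In round $t$:
>
> 1. Get $\nu_t$ and set $\mu_t=96d^2L^2+d\kappa^{-1/2}\max_{\tau\le t}\sqrt\tau\,\nu_\tau$.
> 2. Let $x_t$ minimize $F_t=\mu_t\psi+\sum_{\tau=1}^{t-1}f_\tau$.
> 3. Set $H_t=\mu_t\nabla^2\psi(x_t)+\frac t2I$ and $A_t=\sqrt{\mu_t}\,H_t^{-1/2}$.
> 4. Draw $s_t$ uniformly from $\mathbb S$, play $w_t=x_t+A_ts_t$, and get $b_t$.
> 5. Set $\hat g_t=d\,(\ell_t(w_t)-b_t)A_t^{-1}s_t$ and $f_t(x)=\langle\hat g_t,x\rangle+\frac14\|x-x_t\|^2$.

**Lemma 3.** *With any predictor implementing Interface 1, Algorithm 1 plays in $\mathcal W$ and satisfies, for all $u\in\mathcal W$,*
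$$\mathbb E[\mathcal R_T(u)]\le10\Gamma^2L^2+\mathbb E\Big[\Gamma\max_{t\le T}\sqrt t\,\nu_t-\tfrac18U(u)\Big].$$

The negative term is essential. An adversary can spoil the predictions by dragging the iterates away from the anchors, but doing so increases $U(u)$ for every $u$. Proofs for this section are in Appendix C.

### 4.1 The Origin Alone

The trivial predictor already gives a norm-adaptive bound of the kind sought in [1].

**Theorem 3.** *With $b_t=0$ and $\nu_t=L\|y_t\|$, Algorithm 1 satisfies, for all $u\in\mathcal W$,*
$$\mathbb E[\mathcal R_T(u)]\le12\Gamma^2L^2+\Gamma L\|u\|\sqrt T.$$

On the ball, with $\beta$ and $L$ constant, this is $\widetilde O(d^2+\|u\|d\sqrt T)$. It matches Theorem 1(a) up to logarithms over that theorem's whole range.

### 4.2 Several Anchors

Set
$$K=L+2\beta\sqrt k,\qquad \eta=(32K\Gamma)^{-2},\qquad \eta'=\frac\eta{k+1},\qquad \Phi(r)=\frac{1+\Psi_k(r)}{\eta'}.$$

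The predictor first uses only the origin, until it has found a scale $\rho$ and a regret budget $R$. After that, each pair of consecutive anchors gives an approximate directional derivative. A matrix $M_j$ records the precision of these derivatives. A new anchor is placed when $y_t-a_j$ points in a direction where the precision has become too low.

> **Algorithm 2: Secant predictor.** Start with $j=0$. In round $t$:
>
> 1. Perform the test that corresponds to the current $j$.
>    - If $j=0$ and $\sqrt t\,\|y_t\|>\Phi(\|y_t\|)$, set $\rho=\|y_t\|$, $R=\Phi(\rho)$, $t_0=R/\rho^2$ and $M_0=RI$, and *advance*.
>    - If $j\ge1$ and $t\,\|y_t-a_j\|_{M_j^{-1}}^2>\eta\,t_j\|y_t-a_j\|^2$, *advance*.
> 2. If now $j=0$, use $\nu_t=L\|y_t\|$ and $b_t=0$.
> 3. Otherwise use $\nu_t=2K\sqrt{\eta/t}\,(R+V_t)$ and $b_t=\ell_t(a_j)+\langle\hat h,y_t-a_j\rangle$, where $\hat h$ minimizes
> $$\mathcal E(h)=R\|h\|^2+\sum_{i=0}^{j-1}t_i\big(q_i-\langle h,z_i\rangle\big)^2,\qquad q_i=\frac{\ell_t(a_{i+1})-\ell_t(a_i)}{\|a_{i+1}-a_i\|}.$$
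>
> To *advance*, declare $a_{j+1}=y_t$, set
> $$t_{j+1}=t,\qquad z_j=\frac{a_{j+1}-a_j}{\|a_{j+1}-a_j\|},\qquad M_{j+1}=M_j+t_jz_jz_j^\top,$$
> and increase $j$ by one.

**Lemma 4.** *For every sequence of iterates in $\mathcal W$, Algorithm 2 uses at most $k$ anchors in $T$ rounds and implements Interface 1.*

The lemma is deterministic and needs no general-position assumption. Together with Lemma 3, it shows that Theorem 2 is tight.

**Theorem 4.** *Algorithm 1 with the predictor of Algorithm 2 satisfies, for all $u\in\mathcal W$,*
$$\mathbb E[\mathcal R_T(u)]\le26\Gamma^2L^2+4\Gamma L\,\Phi(\|u\|)\le\operatorname{poly}(d,k,\vartheta,\beta,L)\,\Lambda^3\big(1+\Psi_k(\|u\|)\big).$$

**Corollary 1.** *Fix $d$, and let $\lambda>1$ solve $\lambda^{d+1}=\lambda^d+1$. For $\mathcal F(3,5)$ on $\mathbb B$, worst-case regret polylogarithmic in $T$ is achievable with $\lceil\log_\lambda\log T\rceil$ anchors. For any fixed $\epsilon>0$, it is not achievable with $(1-\epsilon)\log_\lambda\log T$ anchors.*

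## 5 Conclusion

For smooth and strongly convex losses, a known loss at the origin multiplies the minimax rate by $\|u\|$ and leaves the exponent of $T$ unchanged. Each further, well-placed anchor improves that exponent, by exactly the amount given in (1).

Several questions remain. For $k\ge2$, our bounds agree in the exponents of $T$ and $\|u\|$, but not in the polynomial dependence on $d$ and $k$. The additive term in Theorem 3 is $\widetilde O(d^2)$ on the ball, whereas the bounds of [1] have a dimension-free additive term. Finally, the secant predictor needs smoothness, and we do not know the exponents without it.

## A Details from Section 2

**Proof of Lemma 1.** The product formula follows by unrolling the recursion.

Write $\sigma_j=X^{N_j}r^{-2P_j}$. Here $P_j=0$ for $j<0$, $P_0=1$, and $P_{j+1}=P_j+P_{j-d}$. Thus $P_j=1=N_{j-d}$ for $0\le j\le d$. From there on, $P_j$ and $N_{j-d}$ satisfy the same recurrence, so they agree for all $j\ge0$. Hence $\sigma_k=X^{N_k}r^{-2N_{k-d}}$, which is the second formula. ∎

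## B Details from Section 3

We use one observation twice. Consider a function $\|w\|^2+\langle g,w\rangle$ with $\|g\|\le2$, plus bumps that satisfy three conditions:

- their coefficients have norm at most $1/C_0$;
- their shells are disjoint;
- their balls do not contain the origin.

Its Hessian lies between $I$ and $3I$. At the origin it has value $0$ and gradient $g$. It therefore belongs to $\mathcal F(3,5)$ on $\mathbb B$.

If such losses are i.i.d. and their mean has zero gradient at $u$, strong convexity gives
$$\mathbb E[\mathcal R_T(u)]\ge\frac12\,\mathbb E\sum_{t=1}^T\|w_t-u\|^2.\tag{4}$$

In both proofs we average over a random parameter drawn before the game. Some fixed value of the parameter then attains the bound. By conditioning on the learner's random seed, we may take the learner to be deterministic.

### B.1 Details of Section 3.1

The location family of $p_s$ has Fisher information $\pi^2/s^2$. We use the van Trees inequality [17] in the following form. Let $\theta\sim p_\delta^{\otimes d}$. Suppose the likelihood is continuously differentiable in $\theta$, with mean-zero score and Fisher information matrix $\mathcal I(\theta)$. Then every estimator satisfies
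$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+d\pi^2/\delta^2}.$$

**Proof of Theorem 1.** We choose a centre $c$, a noise shape $\phi$ that vanishes at all anchors, and a noise level $\nu$.

- In case (a), take $c=\frac r2e_1$, $\phi(w)=\langle e_1,w\rangle$ and $\nu=r/4$.
- In case (b), place $k+1$ disjoint open balls of radius $1/(k+1)$ along a diameter of $\mathbb B$. One of them, $D$, contains no anchor. Take its centre as $c$, and set $\phi=\varphi_D[(1/C_0,0)]$ and $\nu=1/(C_0(k+1)^2)$.

Let $\rho^2=\nu d/(4\sqrt T)$ and $D'=B(c,\rho)$. In case (a) we have $\rho\le r/4$, and in case (b) we have $D'\subseteq\frac12D$. In both cases $D'$ contains no anchor and $\phi\ge\nu$ on $D'$.

With $\theta\sim p_\delta^{\otimes d}$ and independent $\xi_t\sim p_1$, set
$$\ell_t(w)=\|w\|^2-2\langle c,w\rangle+\xi_t\phi(w)+\varphi_{D'}[(0,-2\theta)](w).$$
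These losses lie in $\mathcal F(3,5)$. Their mean has zero gradient at $u=c+\rho\theta$, and $\|u\|\le r$ in case (a).

Observations outside $D'$ do not depend on $\theta$. An observation inside $D'$ comes from the location family of $p_s$ for a known $s\ge\nu$. Its location is affine in $\theta$, with gradient of norm at most $2\rho^2$. The scores of the rounds have conditional mean zero, so their informations add:
$$\operatorname{tr}\mathcal I(\theta)\le T\cdot\frac{4\pi^2\rho^4}{\nu^2}=\frac{\pi^2d^2}4.$$

Since $d/\delta^2=4C_0^2d^2$, the van Trees inequality applied to $\hat\theta=(w_t-c)/\rho$ gives $\mathbb E\|w_t-u\|^2=\Omega(\rho^2)$ for every $t$. By (4), the regret is $\Omega(T\rho^2)=\Omega(\nu d\sqrt T)$. ∎

### B.2 Details of Section 3.2

**Proof of Lemma 2.** Let $h$ be the signed distance to $\mathcal H_i$, an affine function with $\|\nabla h\|=1$. Since $w\in D_i$ and $a_i$ is blind, $|h(w)|\ge\gamma r_i$.

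Put $m=i-d$. The radii are nonincreasing, so it suffices to achieve $\|\zeta\|\le3|\Delta|/(\gamma^2r_ir_m)$.

If $m<0$, then $\mathcal H_i$ contains all of $a_0=0,\dots,a_i$, so $h$ is linear. Shift $\xi_{t,-1}$ by $\zeta=\Delta\nabla h/h(w)$. This adds the function $\Delta h/h(w)$ to the loss. The norm bound holds because $r_m=1$.

If $m\ge0$, put $\rho=\gamma r_m$ and shift $\xi_{t,m}$ by
$$\zeta=\frac{\Delta}{\rho^2h(w)}\big(h(c_m),\ \rho\nabla h\big).$$
This adds to the loss the function
$$x\mapsto\Delta\,\chi\Big(\frac{\|x-c_m\|}\rho\Big)\frac{h(x)}{h(w)}.$$
It equals $\Delta$ at $w$, because $w\in\frac12D_m$. It vanishes at $a_{m+1},\dots,a_i$, which lie on $\mathcal H_i$. It also vanishes at each $a_l$ with $l\le m$, because $a_l\notin D_l\supseteq D_m$.

Finally, $|h(c_m)|\le|h(w)|+\rho$, so
$$\|\zeta\|\le|\Delta|\Big(\frac1{\rho^2}+\frac2{\rho|h(w)|}\Big)\le\frac{3|\Delta|}{\gamma^2r_ir_m}.\qquad∎$$

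For the next proof we need the Hellinger affinity $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ and its standard properties:

- It is concave in each argument, and it does not decrease when the same map is applied to both laws.
- If two $n$-step processes have conditional affinity at least $1-a$ at every step and history, their laws have affinity at least $1-na$.
- It controls total variation through $\operatorname{TV}\le\sqrt{2(1-\operatorname{Aff})}$.

Since $\int((\sqrt{p_\delta})')^2=\pi^2/(4\delta^2)$, the density $p_\delta$ and its shift by $x$ have affinity at least $1-\pi^2x^2/(8\delta^2)$. Multiplying over coordinates, a noise vector $\xi$ satisfies
$$\operatorname{Aff}(\xi,\xi+\zeta)\ge1-2\|\zeta\|^2/\delta^2.\tag{5}$$

**Proof of Theorem 2.** The shells in (3) are disjoint, all bump coefficients have norm at most $2\delta\sqrt d=1/C_0$, and $0\notin D_0$. Hence $\ell_t\in\mathcal F(3,5)$.

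The point $u=c_k$ lies in $D_0\subset r\mathbb B$, and in the inner half of the ball of every bump. The gradient of the mean loss at $u$ is therefore $2(u-c_0-\sum_{j=1}^kr_j\theta_j)=0$, and (4) applies.

Define deadlines $n_j=\lfloor\varepsilon\sigma_{j+1}\rfloor$ for $0\le j<k$. Since $\sigma_{j+1}\ge R\ge1/\varepsilon$,
$$1\le n_0\le\dots\le n_{k-1}\le T,\qquad n_jr_{j+1}^2\ge\varepsilon R/2.\tag{6}$$

*Step 1: deeper levels are invisible before the deadline.* Fix $j<k$. Stop the game at the first of these moments:

- just after $a_{j+1}$ is declared;
- just after a non-blind $a_i$ with $i\le j$ is declared;
- at the end of round $n_j$.

The *$j$-th record* consists of $\theta_1,\dots,\theta_k$ and the transcript of declarations, plays and observations up to this stop. Let $P_j$ be its law under (3). Let $Q_j$ be its law under the truncated losses, in which the bumps on $D_j'$ and on all smaller balls are deleted. We claim that
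$$\operatorname{TV}(P_j,Q_j)\le\frac1{8k}.\tag{7}$$

Condition on $\theta_1,\dots,\theta_k$ and on the transcript before the observations of a round $t$ that precedes the stop. The anchors are then $a_0,\dots,a_i$ for some $i\le j$, and all are blind. Condition also on the noise in the deleted bumps.

The sum of the deleted bumps vanishes outside $D_j'$, and in particular at all anchors. Its Hessian has norm at most $1$. Taylor expansion from the boundary of $D_j'$ shows that its value $\Delta$ at $w_t$ satisfies $|\Delta|\le r_{j+1}^2$.

If $w_t\notin D_j'$, the two games give the same observations. Otherwise, by Lemma 2, the true observations equal the truncated ones with a retained noise vector shifted by $\zeta$. By (2),
$$\|\zeta\|^2\le\frac{9r_{j+1}^4}{\gamma^4r_j^2r_{j-d}^2}=\frac9{\gamma^4\sigma_{j+1}}.$$
By (5), the observation laws have affinity at least $1-18/(\delta^2\gamma^4\sigma_{j+1})$. Concavity preserves this bound when we average over the deleted noise.

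There are at most $n_j\le\varepsilon\sigma_{j+1}$ rounds before the stop. Hence $\operatorname{TV}(P_j,Q_j)\le6\sqrt\varepsilon/(\delta\gamma^2)=1/(8k)$, which is (7).

*Step 2: a fixed hyperplane misses the next centre.* Every unit normal has a coordinate of magnitude at least $1/\sqrt d$. Condition on the other coordinates of $\theta_{j+1}$. For fixed $c_j$ and any fixed hyperplane $\mathcal H$, this gives
$$\Pr\big(\operatorname{dist}(c_{j+1},\mathcal H)<2\gamma r_{j+1}\big)\le\frac{4\gamma\sqrt d}{2\delta}=\frac1{8k}.\tag{8}$$
The same bound holds with a point in place of $\mathcal H$.

*Step 3: the learner pays at some level.* For $i\ge1$, call $a_i$ *early* if it is declared by round $n_{i-1}$. Let $J\in\{0,\dots,k-1\}$ be the largest $j$ such that $a_1,\dots,a_j$ all exist and are early and blind.

Define $Y_j\in[0,1]$ as follows.

- If $J\ne j$, then $Y_j=0$.
- If $J=j$ and $a_{j+1}$ is early, and hence not blind, then $Y_j=1$.
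- Otherwise, $Y_j$ is the fraction of rounds $t\le n_j$ with $\|w_t-c_{j+1}\|<2\gamma r_{j+1}$.

Because the deadlines are nondecreasing, the event $\{J\ge j\}$ and the variable $Y_j$ are functions of the $j$-th record.

Under $Q_j$, neither the losses nor the stopping rule involve $\theta_{j+1}$, so it is independent of the rest of the record. Condition on that rest, which determines whether $J\ge j$. If $J\ge j$, the record ends either with an early $a_{j+1}$ or after $n_j$ complete rounds. Apply (8) to $\mathcal H_{j+1}$ in the first case and to each $w_t$ in the second. This gives $\mathbb E_{Q_j}Y_j\le1/(8k)$.

By (7), $\mathbb EY_j\le1/(4k)$ in the true game. Summing over $j$ gives $\mathbb EY_J\le\frac14$.

Since $u\in D_{j+1}$, a play at distance at least $2\gamma r_{j+1}$ from $c_{j+1}$ is at distance at least $\gamma r_{j+1}$ from $u$. Together with (6), this yields
$$\sum_{t=1}^T\|w_t-u\|^2\ge(1-Y_J)\,n_J\gamma^2r_{J+1}^2\ge(1-Y_J)\frac{\varepsilon\gamma^2R}2.$$
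By (4), the expected regret is at least $\frac3{16}\varepsilon\gamma^2R\ge R/C$. ∎

## C Details from Section 4

We use three standard facts about the barrier [16]. For an interior point $x$:

- **(B1)** If $\|x'-x\|_{\nabla^2\psi(x)}\le1$, then $x'\in\mathcal W$.
- **(B2)** If $\|x'-x\|_{\nabla^2\psi(x)}\le\frac12$, then $\nabla^2\psi(x')\succeq\frac14\nabla^2\psi(x)$.
- **(B3)** For $u\in\mathcal W$, we have $\psi\big((1-\frac1T)u+\frac1Tx\big)\le\psi(x)+\vartheta\log T$.

For $t\le T$ and every $u$, the running averages satisfy
$$V_t\le U(u),\qquad t\|y_t-u\|^2\le U(u),\qquad \sum_{\tau=1}^T\|x_\tau-y_\tau\|^2\le2U(u).\tag{9}$$
The first inequality holds, also for $t=T+1$, because the mean minimizes the sum of squared distances. The second is Jensen's inequality. The third follows from $V_{t+1}-V_t=\frac t{t+1}\|x_t-y_t\|^2$.

**Proof of Lemma 3.** Since $H_t\succeq\mu_t\nabla^2\psi(x_t)$, (B1) gives $x_t+A_t\mathbb B\subseteq\mathcal W$. Also $\|A_t\|^2\le2\mu_t/t$. Let $\mathbb E_t$ average over $s_t$, given the past and $\ell_t$. Put $u'=(1-\frac1T)u+\frac1Tx_1$.

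*Step 1: passing to the surrogates.* Let $x'$ be uniform on $x_t+A_t\mathbb B$. The prediction $b_t$ does not depend on $s_t$, so the divergence theorem gives $\mathbb E_t\hat g_t=\mathbb E_{x'}\nabla\ell_t(x')$, as in [18]. By strong convexity, Jensen's inequality and smoothness,
$$\begin{aligned}
\langle\mathbb E_t\hat g_t,x_t-u'\rangle&=\mathbb E_{x'}\langle\nabla\ell_t(x'),x'-u'\rangle-\mathbb E_{x'}\langle\nabla\ell_t(x')-\nabla\ell_t(x_t),x'-x_t\rangle\\
&\ge\ell_t(x_t)-\ell_t(u')+\tfrac12\|x_t-u'\|^2-2\beta\mu_t/t.
\end{aligned}$$
Smoothness also gives $\mathbb E_t\ell_t(w_t)\le\ell_t(x_t)+\beta\mu_t/t$. Hence
$$\mathbb E_t\ell_t(w_t)-\ell_t(u')\le\mathbb E_t[f_t(x_t)-f_t(u')]+\frac{3\beta\mu_t}t-\frac14\|x_t-u'\|^2.\tag{10}$$

*Step 2: regret on the surrogates.* Let $G_t=F_t+f_t$. Since $\psi\ge0$ and $\mu_t$ is nondecreasing, $\min G_t\le\min F_{t+1}$. Also $\min F_1=0$ and $f_t(x_t)=G_t(x_t)-\min F_t$. Telescoping and (B3) give
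$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u')\big)\le\mu_T\vartheta\log T+\sum_{t=1}^T\big(G_t(x_t)-\min G_t\big).\tag{11}$$

At $x_t$, the function $G_t$ has gradient $\hat g_t$ and Hessian $H_t$. Put
$$\alpha_t=\|\hat g_t\|_{H_t^{-1}}=\frac{d\,|\ell_t(w_t)-b_t|}{\sqrt{\mu_t}}\le\frac{2dL}{\sqrt{\mu_t}}\le\frac{\sqrt{\mu_t}}{16}.$$
If $\varrho=\|x-x_t\|_{H_t}\le\sqrt{\mu_t}/2$, then (B2) gives
$$G_t(x)-G_t(x_t)\ge-\alpha_t\varrho+\varrho^2/8\ge-2\alpha_t^2.$$
The middle expression is nonnegative on the boundary of this ellipsoid. By convexity, $G_t\ge G_t(x_t)$ outside it. Thus $G_t(x_t)-\min G_t\le2\alpha_t^2$.

Now $|\ell_t(w_t)-b_t|\le L\|A_t\|+L\|x_t-y_t\|+\nu_t$. The definition of $\mu_t$ then gives
$$2\alpha_t^2\le\frac{6d^2}{\mu_t}\Big(\frac{2L^2\mu_t}t+L^2\|x_t-y_t\|^2+\nu_t^2\Big)\le\frac{7\kappa\mu_t}t+\frac{\|x_t-y_t\|^2}{16}.\tag{12}$$

*Step 3: summing.* Combine (9)–(12), and use $\sum_{t=1}^T\|x_t-u'\|^2\ge U(u')-1$. This yields
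$$\mathbb E[\mathcal R_T(u')]\le\mathbb E\big[10\kappa\Lambda\mu_T-\tfrac18U(u')\big]+\tfrac14.$$
Since $\|u-u'\|\le2/T$, we have $\mathcal R_T(u)\le\mathcal R_T(u')+2L$ and $U(u)\le U(u')+16$. Finally,
$$10\kappa\Lambda\mu_T=960\kappa\Lambda d^2L^2+\Gamma\max_{t\le T}\sqrt t\,\nu_t,$$
and $960\kappa\Lambda d^2L^2+2L+\frac94\le10\Gamma^2L^2$. ∎

### C.1 Details of Section 4.1

**Proof of Theorem 3.** Interface 1 holds because $\ell_t(0)=0$ and $\ell_t$ is $L$-Lipschitz. By (9), $\sqrt t\,\|y_t\|\le\|u\|\sqrt T+\sqrt{U(u)}$. Apply Lemma 3 together with $\Gamma L\sqrt{U(u)}\le2\Gamma^2L^2+\frac18U(u)$. ∎

### C.2 Details of Section 4.2

**Proof of Lemma 4.** There is nothing to prove if the predictor never advances. Otherwise, set $t_i=R$ for $i<0$. The first test gives $t_1>R^2/\rho^2=Rt_0$. Since $R\ge1$ and $0<\rho\le1$, the sequence $t_i$ is nondecreasing.

*Number of anchors.* Run the predictor as if its supply of anchors were unlimited. Suppose it declares $a_{j+1}$, where $0\le j\le k-1$.

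For $0\le i\le j$ we have $\|z_i\|_{M_i^{-1}}^2\ge\eta t_i/t_{i+1}$. For $i\ge1$ this is the test that triggered $a_{i+1}$. For $i=0$ it follows from $1/R>t_0/t_1$. Therefore
$$\frac{\det M_{i+1}}{\det M_i}=1+t_i\|z_i\|_{M_i^{-1}}^2\ge\frac{\eta t_i^2}{t_{i+1}}.$$
Multiplying these inequalities and using $\det M_0=R^d$ gives
$$\det M_{j+1}\ge\eta^{j+1}\frac{t_0}{t_{j+1}}\prod_{i=-d}^jt_i.\tag{13}$$

For an upper bound, consider the $(l+1)$-th largest eigenvalue of $M_{j+1}$, where $0\le l<d$.

- If $l\le j$, restrict to the orthogonal complement of the $l$ newest vectors $z_i$. By Courant–Fischer, the eigenvalue is at most $R+t_0+\dots+t_{j-l}\le(k+1)t_{j-l}$.
- If $l>j$, the eigenvalue equals $R=t_{j-l}$, because $M_{j+1}-RI$ is positive semidefinite with rank at most $j+1$.

It follows that
$$\det M_{j+1}\le(k+1)^{j+1}\prod_{i=j-d+1}^jt_i.\tag{14}$$
Comparing (13) and (14), we obtain
$$\eta't_{j+1}\ge(\eta't_0)\prod_{i=-d}^{j-d}(\eta't_i).$$

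Take $\sigma_i$ from Lemma 1 with $r=\rho$ and $X=\eta'R=1+\Psi_k(\rho)$. Then $\eta't_i=\sigma_i$ for $i\le0$. By induction, $\eta't_i\ge\sigma_i$ for every declared $a_i$ with $i\le k$. Declaring $a_k$ would therefore require $t_k\ge\sigma_k>T$. So at most $a_0,\dots,a_{k-1}$ are used.

*Prediction error.* Rounds with $j=0$ are handled as in Theorem 3. Consider a round with $1\le j\le k-1$ after step 1. Put $Q=2(R+V_t)$ and $g=\nabla\ell_t(y_t)$. We first show that
$$\|a_i-y_t\|^2\le Q/t_i\qquad(0\le i\le j).\tag{15}$$
For $i\ge1$ we have $a_i=y_{t_i}$, and Jensen's inequality gives $t_i\|a_i-y_t\|^2\le V_t$. For $i=0$, we have $\|y_t\|^2\le2\rho^2+2V_t/t_1\le Q/t_0$.

By (15), the segment from $a_i$ to $a_{i+1}$ stays within distance $\sqrt{Q/t_i}$ of $y_t$. Hence $|q_i-\langle g,z_i\rangle|\le\beta\sqrt{Q/t_i}$. The quadratic $\mathcal E$ is nonnegative, has Hessian $2M_j$, and is minimized at $\hat h$. So
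$$\|g-\hat h\|_{M_j}^2=\mathcal E(g)-\mathcal E(\hat h)\le RL^2+j\beta^2Q\le(L+\beta\sqrt k)^2Q.$$

Write $v=y_t-a_j$. From $M_j\preceq kt_jI$ and (15),
$$\|v\|^2\le\sqrt{Q/t_j}\cdot\sqrt{kt_j}\,\|v\|_{M_j^{-1}}=\sqrt{kQ}\,\|v\|_{M_j^{-1}}.$$
Taylor expansion at $y_t$ now gives
$$|b_t-\ell_t(y_t)|\le|\langle\hat h-g,v\rangle|+\tfrac\beta2\|v\|^2\le K\sqrt Q\,\|v\|_{M_j^{-1}}.$$

Either the predictor has just advanced, so that $v=0$, or the test in step 1 failed. In both cases $t\|v\|_{M_j^{-1}}^2\le\eta t_j\|v\|^2\le\eta Q$. The error is thus at most $KQ\sqrt{\eta/t}=\nu_t$. ∎

**Proof of Theorem 4.** Write $U=U(u)$ and $\omega_t=\min\{\sqrt t\,\|y_t\|,\ \Phi(\|y_t\|)\}$.

If $\|y_t\|\le2\|u\|$, then $\omega_t\le\Phi(2\|u\|)\le4\Phi(\|u\|)$, because $N_{k-d}\le N_k$. Otherwise $\|y_t\|\le2\|y_t-u\|$, and (9) gives $\omega_t\le2\sqrt U$. In both cases
$$\omega_t\le4\Phi(\|u\|)+2\sqrt U.$$

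Before the first advance, $\sqrt t\,\nu_t=L\omega_t$. From the first advance on, $\Gamma\sqrt t\,\nu_t=(R+V_t)/16$, where $R=\omega_{t_1}$ and $V_t\le U$. Hence
$$\Gamma\max_{t\le T}\sqrt t\,\nu_t\le\Gamma L\big(4\Phi(\|u\|)+2\sqrt U\big)+\frac U{16}\le4\Gamma L\,\Phi(\|u\|)+16\Gamma^2L^2+\frac U8.$$
Lemmas 3 and 4 finish the proof. ∎

**Proof of Corollary 1.** We have $\lambda^j\le N_j\le\lambda^{j+d}$ for $-d\le j\le0$. The recurrence extends this to all $j\ge-d$.

If $k=\lceil\log_\lambda\log T\rceil$, then $\Psi_k(1)\le e$, and Theorem 4 gives polylogarithmic regret.

If $k\le(1-\epsilon)\log_\lambda\log T$, then $\Psi_k(1)\ge\exp\big(\lambda^{-d}(\log T)^\epsilon\big)$. This exceeds every power of $\log T$ for large $T$, while the factor $C$ in Theorem 2 is polynomial in $\log\log T$. ∎
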